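# Two Moments Suffice: A Chain Rule for Wide One-Bit Networks with Gaussian Sign Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks with one-bit weights and activations are trained by backpropagating surrogate derivatives. For layers built from random sign embeddings, existing surrogates are unbiased for the mean of one layer. This says little about the loss, because at one bit per weight the quantization noise is as large as the signal. We determine when a surrogate is correct for the loss. We consider wide layers with Gaussian frames drawn independently of the weights, bounded spectral norms, boundedly many tokens, a nondegeneracy condition that dithering enforces, and a small output jitter. Among rules that are additive over the frame and satisfy a variance bound, a rule is asymptotically unbiased for every Lipschitz loss if and only if it asymptotically differentiates two moments of the layer correctly. The guarantee composes through networks with $C^1$ Lipschitz blocks, uniformly in depth for suitably scaled residual networks. The AngularQ gradient passes the test for nearly orthogonal rows and tokens, but has a constant bias for correlated tokens. A Hermite window in the backward pass removes this bias at rate $N^{-1/4+o(1)}$ for fixed jitter, where $N$ is the embedding dimension. These windows are optimal among rules that treat tokens separately: a limiting bias $\delta$ costs a variance factor of exact order $\sqrt{\log(1/\delta)}$.

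## 1 Introduction

A binary layer replaces real multiplications by operations on bits, and in doing so loses its derivative. Training substitutes a surrogate for each missing derivative and multiplies the surrogates as if the chain rule applied. The basic question about this procedure is *whether the result is the gradient of the loss*.

Random sign embeddings make the question precise, since the loss averaged over the embedding is differentiable. AngularQ (Anonymous, 2027) uses this averaging to construct a radial–angular surrogate, and reports large gains in fully binary language models. Its unbiasedness guarantee concerns the mean output of a single layer. That would be enough if the layer concentrated around its mean. With one bit per weight it does not, and the expected loss depends on how the weights and activations shape the noise. Other analyses of surrogate gradients treat shallow planted models, independent stochastic bits, or training near a random initialization. We review them in Appendix 4. To our knowledge, none identifies the true gradient of a deep network whose weights are deterministic and whose bits are strongly dependent.

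**Our Approach.** We read a backward rule as a claim about how the law of the layer output moves. We expand the error of this claim in moments and show that all terms after the second vanish with the width. The expansion needs only a Lipschitz bound on the downstream computation. This matters because a coordinatewise activation, scaled to act on unit vectors in $\mathbb R^n$, has a bounded first derivative but a second derivative of order $\sqrt n$. It also lets us apply the one-layer result to the exact expected loss of all later layers.

**Summary of Results.** In the setting of Section 2 we prove four statements.

1. Matching the derivatives of two moments is necessary and sufficient for vanishing bias (Theorem 2.1).
2. AngularQ meets this criterion when rows are nearly orthogonal to each other and tokens are too. Two new rules meet it without near-orthogonality (Theorem 2.2).
3. The one-layer guarantees compose into a guarantee for the whole network (Theorem 2.3).
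4. No rule that treats tokens separately has both bounded variance and vanishing bias. We determine the trade-off up to constants in the exponent (Theorem 2.4).

**Scope and Organization.** The results concern binary codes and Gaussian frames that are independent of the weights, as when frames are redrawn at every step. Section 2 states the results and Section 3 gives exact examples. Appendix 5 develops the moment estimates, and Appendix 6 proves the theorems.

**Notations.** We write $\|\cdot\|$ for the Euclidean norm of a vector, matrix or tensor, $\|\cdot\|_{\rm op}$ for the spectral norm, and $\|\cdot\|_*$ for the nuclear norm. For $a\neq0$, let $\hat a=a/\|a\|$ and $\Pi_a^\perp=I-\hat a\hat a^\top$. We set $\kappa=\sqrt{2/\pi}$. The $h_l$ are the orthonormal Hermite polynomials of the standard Gaussian law, and $\gamma_j=h_{2j}(0)^2=4^{-j}\binom{2j}{j}$. Thus $\sum_j\gamma_jy^j=(1-y)^{-1/2}$.

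## 2 Backpropagation Through Random Sign Embeddings

Let $W\in\mathbb R^{n\times p}$ have rows $w_o$, and let $X\in\mathbb R^{p\times T}$ have columns $x_b$, called tokens. For $g\sim\mathcal N(0,I_p)$, define the codes and their outer product by

$$u_o=\|w_o\|\operatorname{sign}\langle g,w_o\rangle,\qquad v_b=\|x_b\|\operatorname{sign}\langle g,x_b\rangle,\qquad \xi(g)=uv^\top .$$

A frame $\mathcal G$ with independent Gaussian rows $g_1,\dots,g_N$ gives the layer

$$\mathcal Q=\frac1N\sum_{j=1}^N\xi(g_j),\qquad Y=\mathcal Q+\frac{\sigma}{\sqrt N}Z. \tag{1}$$

Here $\mathcal Q$ is the two-sided AngularQ layer, and $N=p$ corresponds to one bit per weight. Grothendieck's identity gives $\mathbb E\mathcal Q_{ob}=\kappa^2\|w_o\|\|x_b\|\arcsin\langle\hat w_o,\hat x_b\rangle$.

The matrix $Z$ is an independent standard Gaussian *jitter*. Its size relative to the quantization noise is of order $\sigma\in(0,1]$, which may tend to zero. Some jitter is necessary in a theorem about all Lipschitz losses. Otherwise a loss could be flat near each of the finitely many outputs, and every backward rule would return zero.

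**Assumption 2.1** ($M$-regularity). *For some $M\ge2$, we have $n\le MN$, $T\le M$ and $\|W\|_{\rm op}\le M$. All rows and tokens have norms in $[1/M,M]$. After normalization, any six or fewer of these $n+T$ vectors have a Gram matrix with smallest eigenvalue at least $1/M$.*

This allows correlations of constant size. Its lower bounds can always be enforced by dithering. Replace the $i$th vector $a_i$ by $(a_i,\tau e_i)\in\mathbb R^{p+n+T}$, with $0<\tau\le1$. This adds independent $\mathcal N(0,\tau^2)$ noise before each sign. If the upper bounds held with $M_0$, the new pair is $M$-regular for $M=(M_0^2+1)/\tau^2$.

Throughout, $C$ denotes a quantity at most $M^c$ for an absolute constant $c$, and may change between occurrences. We take $N\ge3$, put

$$\varepsilon=\sigma^{-3}N^{-1/4}\log N,$$

and assume $\varepsilon\le M^{-c_0}$ for a sufficiently large absolute constant $c_0$.

**Backward Rules.** A *direction* is a pair $(\dot W,\dot X)$. It is a *unit* direction if $\|\dot W\|_{\rm op}+\|\dot X\|\le1$. The symbol $\partial$ denotes the true derivative at $t=0$ along $(W+t\dot W,X+t\dot X)$.

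A *rule* measurably assigns a matrix $\dot\xi(g)$ to each pair $(W,X)$ and direction, linearly in the direction. It declares the derivative of the layer to be $\dot Y=N^{-1}\sum_j\dot\xi(g_j)$, and backpropagation applies the transpose of this linear map. Straight-through, population and sampled angular gradients all have this form. A rule is *$B$-stable*, with $B\ge1$, if in every unit direction

$$\mathbb E\langle A,\dot\xi\rangle^2\le B^2\|A\|^2\quad\text{for all }A\in\mathbb R^{n\times T}.$$

Thus $B^2$ is a variance factor: every unit linear functional of $\dot Y$ has variance at most $B^2/N$. The *bias* of a rule in a given direction is

$$\beta=\sup_{f\ 1\text{-Lipschitz}}\big|\partial\,\mathbb Ef(Y)-\mathbb E\langle\nabla f(Y),\dot Y\rangle\big| .$$

Its first two moment defects are

$$D_1=\partial\,\mathbb E\xi-\mathbb E\dot\xi,\qquad D_2=\partial\,\mathbb E[\xi\otimes\xi]-\mathbb E[\dot\xi\otimes\xi+\xi\otimes\dot\xi].$$

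Unbiasedness for the mean of the layer is the condition $D_1=0$. Exactly one more condition is needed.

**Theorem 2.1** (Two-Moment Criterion). *Under Assumption 2.1, every $B$-stable rule satisfies, in every unit direction,*

$$\beta\le\|D_1\|+\frac{\|D_2\|}{\sigma\sqrt N}+CB\varepsilon .$$

*Conversely, $\|D_1\|\le\beta$ and $\|D_2\|^2/N\le CB(\beta+B\varepsilon)$. Hence, for fixed $M,B,\sigma$ and $N\to\infty$, the bias vanishes if and only if $\|D_1\|=o(1)$ and $\|D_2\|=o(\sqrt N)$.*

*Proof.* See Section 6.1. □

### 2.1 Rules That Match Both Moments

Define the *Hermite window* of order $m\ge0$ by

$$\varphi_m(z)=\kappa\sum_{l=0}^{2m}h_l(0)h_l(z).$$

For example, $\varphi_0=\kappa$ and $\varphi_1(z)=\kappa(3-z^2)/2$. To the code $c=\|a\|\operatorname{sign}\langle g,a\rangle$ of a row or token $a$, assign the tangent

$$\dot c=\langle\hat a,\dot a\rangle\operatorname{sign}\langle g,a\rangle+\varphi_m(\langle g,\hat a\rangle)\,\langle g,\Pi_a^\perp\dot a\rangle. \tag{2}$$

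The **Hermite rule** is $\dot\xi=\dot uv^\top+u\dot v^\top$. For one output, its weight gradient is

$$\frac{\mathcal Q(w,x)}{\|w\|^2}\,w+\frac{\|x\|}{N}\,\Pi_w^\perp\mathcal G^\top\big[\varphi_m(\mathcal G\hat w)\odot\operatorname{sign}(\mathcal Gx)\big],$$

and its input gradient is symmetric. It uses the forward codes and one entrywise mask per operand.

The **AngularQ rule** is the unified sampled gradient of Anonymous (2027). It is the rule with $m=0$, with the angular terms of $\dot\xi_{ob}$ multiplied by $(1-\langle\hat w_o,\hat x_b\rangle^2)^{-1/2}$.

The **covariance rule** also starts from $m=0$. Put

$$\Sigma_u=\mathbb Euu^\top,\qquad R_u=\partial\Sigma_u-\mathbb E[\dot uu^\top+u\dot u^\top], \tag{3}$$

and define $\Sigma_v,R_v$ likewise. These matrices have closed forms, given by Grothendieck's identity and Lemma 5.3. Replace $\dot u$ by $\dot u+\frac12R_u\Sigma_u^{-1}u$, and do the same for $\dot v$. Then add to $\dot uv^\top+u\dot v^\top$ the deterministic matrix that makes $D_1=0$.

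Let $\mu$ be the largest absolute cosine between two of the $n+T$ vectors. Let $\mu_0$ be the largest among row–row and token–token pairs only.

**Theorem 2.2** (Bias of the Three Rules). *Under Assumption 2.1, the following hold in every unit direction.*

*(a) The Hermite rule is $C(m+1)^{1/4}$-stable, and $\beta\le C\big(\mu^{2m+2}/\sigma+(m+1)\varepsilon\big)$. For $m=\lceil M\log N\rceil$, this gives $\beta\le C\varepsilon\log N$.*

*(b) The covariance rule is $C$-stable, and $\beta\le C\varepsilon$.*

*(c) The AngularQ rule is $C$-stable, and $\beta\le C(\mu_0^2/\sigma+\varepsilon)$.*

*Proof.* See Section 6.2. □

### 2.2 From One Layer to the Network

Consider $L$ layers of the form (1), with independent frames and jitters. Layer $l$ has weights $W_l$, input $X_l=\Psi_l(Y_1,\dots,Y_{l-1})$ and output $Y_l$. The expected loss is

$$\mathcal L_\sigma(W_1,\dots,W_L)=\mathbb E\,\ell(Y_1,\dots,Y_L).$$

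The maps $\Psi_l$ and $\ell$ contain the data and every unquantized operation, including residual sums, normalization and mixing across tokens.

**Assumption 2.2.** *The maps $\Psi_l$ and $\ell$ are $C^1$. As functions of $Y_k$, they have Lipschitz constants $\Lambda_{lk}$ and $\lambda_k$, respectively. The pair $(W_l,\Psi_l(y))$ is $M$-regular for all $l$ and $y$.*

With dithered layers, the last condition asks only for the upper bounds in Assumption 2.1. We regard $\Lambda$ as a strictly lower triangular matrix, and write $\widehat\nabla_l$ for the backpropagated gradient of $W_l$.

**Theorem 2.3** (Chain Rule). *Under Assumption 2.2, suppose each layer uses a rule that is $B$-stable and has bias at most $\beta$, at every pair $(W_l,\Psi_l(y))$ and in every unit direction. Put $K=CB+\beta$ and $\mathsf G=\lambda^\top(I-K\Lambda)^{-2}\mathbf 1$. Then*

$$\mathrm{Err}:=\sum_{l=1}^L\big\|\mathbb E\widehat\nabla_l-\nabla_{W_l}\mathcal L_\sigma\big\|_*\le\beta\,\mathsf G,\qquad |\mathcal L_\sigma-\mathcal L_0|\le C\sigma\,\mathsf G .$$

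*Proof.* See Section 6.3. □

The nuclear norm controls the error along every update of unit spectral norm, including updates of full rank.

Call a network *$\Lambda_0$-residual*, with $\Lambda_0\ge1$, if it has the following structure. It consists of $H$ consecutive blocks, each with at most $\Lambda_0$ layers arranged in two stages. Within a block, layers of the same stage do not depend on each other, and $\Lambda_{lk}\le\Lambda_0$. Between blocks $\Lambda_{lk}\le\Lambda_0/H$, and all $\lambda_k\le\Lambda_0/H$. This is the layout of attention and MLP blocks with Lipschitz nonlinearities and residual branches scaled by $1/H$.

**Corollary 2.1** (End-to-End Unbiasedness). *Fix $M$ and $\Lambda_0$, and let Assumption 2.2 hold. Suppose the network either has fixed depth and Lipschitz constants at most $\Lambda_0$, or is $\Lambda_0$-residual of arbitrary depth. Then $|\mathcal L_\sigma-\mathcal L_0|=O(\sigma)$, and*

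- *the Hermite rule with $m=\lceil M\log N\rceil$ has $\mathrm{Err}\le\sigma^{-3}N^{-1/4+o(1)}$;*
- *the covariance rule has $\mathrm{Err}=O(\varepsilon)$;*
- *the AngularQ rule has $\mathrm{Err}=O(\mu_0^2/\sigma+\varepsilon)$ if $\mu_0^2\le\sigma$, where $\mu_0$ is maximized over layers and inputs.*

*In the residual case these bounds are uniform in depth.*

*Proof.* See Section 6.3. □

Taking $\sigma=N^{-1/24}$, for example, makes both the effect of the jitter and the error of the first two rules vanish.

### 2.3 The Price of Treating Tokens Separately

A rule is *token-separable* if column $b$ of $\dot\xi$ depends only on $g,W,\dot W,x_b,\dot x_b$. The usual backward passes of a linear layer have this property, as do the Hermite and AngularQ rules. The covariance rule does not.

For fixed $M$ and $\sigma$, consider sequences of token-separable rules, indexed by $N$, that are $B$-stable at all $M$-regular pairs. For each sequence, take the limit superior of the worst bias over regular pairs and unit directions. Let $\beta^\star(B)$ be the infimum of these limits.

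**Theorem 2.4** (Sharp Bias–Variance Trade-Off). *There are positive constants $c_1,c_2,B_0$, depending only on $M$ and $\sigma$, such that*

$$e^{-c_1B^4}\le\beta^\star(B)\le e^{-c_2B^4}\qquad\text{for all }B\ge B_0 .$$

*The lower bound holds for all $B\ge1$, already with two tokens and $N=p$. Hermite rules attain the upper bound.*

*Proof.* See Section 6.4. □

## 3 Examples and Discussion

**Three Exact Probes.** Let the rows of $W$ be orthonormal. Let $x_1,x_2$ be unit tokens with cosine $\rho$, orthogonal to all rows. Consider three probes.

- *Mean:* $f=Y_{11}$, while $w_1$ rotates toward $x_1$ at unit speed.
- *Noise level:* $f=\frac N{2n}\|Y_{\cdot1}\|^2$, with $\dot W=W$.
- *Token overlap:* $f=\frac Nn\langle Y_{\cdot1},Y_{\cdot2}\rangle$, while $x_1$ rotates toward $x_2$ at unit speed.

We also include the straight-through rule with slope $\alpha$, namely $\dot\xi=\alpha(\dot Wg\,v^\top+u\,g^\top\dot X)$. Since $\mathbb E\xi=0$ here, each derivative is an expectation over a single $g$. Lemma 5.3(b) and the identity $\mathbb E[g\operatorname{sign}\langle g,a\rangle]=\kappa\hat a$ give the following values for every $N$.

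| | Mean | Noise level | Token overlap |
|---|---|---|---|
| True derivative | $2/\pi$ | $1$ | $2/\pi$ |
| Population gradient | $2/\pi$ | $0$ | $0$ |
| Straight-through | $\alpha\kappa$ | $\alpha\kappa$ | $\alpha\kappa\sqrt{1-\rho^2}$ |
| AngularQ | $2/\pi$ | $1$ | $\frac2\pi\sqrt{1-\rho^2}$ |
| Hermite | $2/\pi$ | $1$ | $\frac2\pi\sqrt{1-\rho^2}\sum_{j\le m}\gamma_j\rho^{2j}$ |

**What the Radial Term Does.** No straight-through slope passes both of the first two probes. AngularQ passes both because its sampled radial term differentiates the size of the noise. This offers an explanation for its reported advantage over a straight-through control with the same binary forward pass.

**What It Misses.** Tokens that share a frame have correlated quantization errors, and the correlation changes as the tokens move. For two tokens at $30^\circ$, AngularQ returns half of the true overlap derivative at every width. Its boundary-aware version coincides with the unified version in this example, and has the same error.

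**Concluding Remarks.** In our setting, backpropagation through one-bit layers computes a true gradient asymptotically, provided each layer differentiates its noise along with its mean. In particular, wherever the mean surrogate vanishes, the true gradient has total nuclear norm at most $\mathrm{Err}$. We do not prove convergence to a global minimum, and we report no experiments. Orthogonal frames, multilevel codes, and weights that have adapted to a frozen frame remain open.

# Appendix

## 4 An Overview of Surrogate-Gradient Theory

**Deterministic Quantizers.** The straight-through estimator was popularized by Bengio et al. (2013). For two-layer planted models with Gaussian inputs, Yin et al. (2019) prove alignment with the population gradient, and Jeong et al. (2025) prove finite-sample recovery. Blumenfeld et al. (2019) study signal propagation at random initialization. Eamaz (2026) proves that wide deep networks with rounded activations fit targets on the grid from a random start. That argument does not require the hidden updates to approximate a gradient.

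**Randomized Quantizers.** Shekhovtsov and Yanush (2021) analyze conditionally independent Bernoulli units. They prove unbiasedness for multilinear losses, control the bias through Lipschitz constants of derivatives, and observe that width helps at initialization. In (1), all bits generated by one frame row are dependent, and this dependence causes the bias in Theorem 2.4. Such layers were studied by Aghasi et al. (2025). The radial–angular form of (2) is due to Anonymous (2027). Ye et al. (2024) also argue that quantization error should enter the backward pass.

**Tools from Other Areas.** Jankowiak and Obermeyer (2018) characterize pathwise gradients of continuous laws by a transport equation, which motivates matching the derivative of the covariance. Our expansion combines Lindeberg's method of treating one summand at a time with moment matching under Gaussian smoothing (Chen and Niles-Weed, 2022). Multiplied by the Gaussian density, the windows $\varphi_m$ are proportional to the higher-order kernels of Wand and Schucany (1990). Subgaussian bounds for sign vectors appear in Barber and Kolar (2018) and Zou and Vershynin (2026).

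## 5 Moment Estimates for Sign Codes

Fix a regular pair and a unit direction. List the rows and tokens as $a_1,\dots,a_{n+T}$, and put

$$z_i=\langle g,\hat a_i\rangle,\quad \dot z_i=\langle g,\partial\hat a_i\rangle,\quad s_i=\operatorname{sign}z_i,\quad c_i=\|a_i\|s_i,\quad \rho_{ij}=\langle\hat a_i,\hat a_j\rangle .$$

The variables $z_i$ and $\dot z_i$ are independent, and $|\rho_{ij}|\le1-1/M$ for $i\ne j$. The matrices with rows $\hat a_i$ and $\partial\hat a_i$ have spectral norm at most $C$. So do the matrices

$$\Gamma=(\rho_{ij}),\qquad \partial\Gamma,\qquad (\langle\partial\hat a_i,\hat a_j\rangle),\qquad(\langle\partial\hat a_i,\partial\hat a_j\rangle).$$

In particular, their rows and columns have norm at most $C$. For random vectors $\omega,\zeta$, Cauchy–Schwarz applied to each coordinate of $\omega$ gives

$$\|\mathbb E[\omega\otimes\zeta]\|^2\le\mathbb E\|\omega\|^2\cdot\|\mathbb E[\zeta\otimes\zeta]\|_{\rm op}. \tag{4}$$

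**Lemma 5.1** (Subgaussian Codes). *Condition on $z_i=z$ and give $s_i$ either value. Then, for all $y\in\mathbb R^n$ and $q\ge1$,*

$$\|\langle y,u\rangle\|_{L^q}\le C(\sqrt q+|z|)\|y\| .$$

*If $z=0$, let each of $\xi_1,\dots,\xi_k$ be $\xi$ with either value of $s_i$. Then every square-integrable random vector $\omega$ satisfies*

$$\|\mathbb E[\omega\otimes\xi_1\otimes\dots\otimes\xi_k]\|\le\|\mathbb E[\omega\otimes\omega]\|^{1/2}(CkN)^{k/4}. \tag{5}$$

*Both bounds also hold without conditioning, with $z=0$ and all $\xi_l=\xi$. In (5), $u$ may replace $\xi$.*

*Proof.* We use the following inequality of Chen et al. (2015, Theorem 1). If standard Gaussians $z'_o$ are jointly Gaussian with covariance at most $\alpha I$, then $\mathbb E\prod_of_o(z'_o)\le\prod_o(\mathbb Ef_o(z_o')^\alpha)^{1/\alpha}$ for nonnegative $f_o$. By Hoeffding's lemma, any $\pm1$-valued functions $s_o$ of $z_o'$ therefore satisfy

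$$\mathbb E\exp\sum_oy_o(s_o-\mathbb Es_o)\le e^{\alpha\|y\|^2/2}.$$

Without conditioning we may take $\alpha\le C$. Given $z_i=z$, write $z_o=\rho_{oi}z+(1-\rho_{oi}^2)^{1/2}z'_o$ for $o\ne i$. The covariance of $z'$ is at most $M\|\Gamma\|_{\rm op}I$. Also $|\mathbb Es_o|\le C|\rho_{oi}z|$, so the mean vector has norm at most $C|z|$. The fixed coordinate contributes at most $C\|y\|$. This proves the first bound.

With primes now denoting an independent copy, the square of the left side of (5) is $\mathbb E[\langle\omega,\omega'\rangle\prod_l\langle\xi_l,\xi_l'\rangle]$. We have $\|\langle\omega,\omega'\rangle\|_{L^2}=\|\mathbb E[\omega\otimes\omega]\|$. Since $\langle\xi,\xi'\rangle=\langle u,u'\rangle\langle v,v'\rangle$, the first bound gives $\|\langle\xi_l,\xi'_l\rangle\|_{L^{2k}}\le\sqrt{CkN}$. Hölder's inequality finishes the proof. □

**Lemma 5.2** (Boundary Formula). *For any function $F$ of the signs, $\mathbb EF(s)$ is $C^1$ in $(W,X)$ near a regular pair, and*

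$$\partial\,\mathbb EF(s)=\frac\kappa2\sum_i\mathbb E\big[\dot z_i\,\big(F|_{s_i=1}-F|_{s_i=-1}\big)\,\big|\,z_i=0\big].$$

*Proof.* Extend $F$ multilinearly, replace each sign by $\operatorname{erf}(z_i/\delta)$, and differentiate. The derivative is bounded uniformly in $\delta$, because $\dot z_i$ is independent of $z_i$. As $\delta\to0$, the derivative of the $i$th smoothed sign tends to twice the point mass at zero. Given $z_i$, every other $z_j$ has a nondegenerate Gaussian law. The derivative therefore converges to the displayed expression, which is continuous in the configuration and linear in the direction. Integrating along the path and using dominated convergence proves the claim. □

**Lemma 5.3** (Hermite Tangents). *The tangents (2) have the following properties.*

*(a) $\|\mathbb E\dot u\dot u^\top\|_{\rm op}\le C\sqrt{m+1}$, and the Hermite rule is $C(m+1)^{1/4}$-stable.*

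*(b) The defect $\partial\,\mathbb E[c_ic_j]-\mathbb E[\dot c_ic_j+c_i\dot c_j]$ vanishes for $i=j$. For $i\ne j$, it equals*

$$\kappa^2\|a_i\|\|a_j\|\,\partial\rho_{ij}\sum_{l>m}\gamma_l\rho_{ij}^{2l},$$

*and has absolute value at most $C|\partial\rho_{ij}|\,\rho_{ij}^{2m+2}$.*

*(c) For a set $J$ of at most six indices,*

$$\Big|\partial\,\mathbb E\prod_{j\in J}c_j-\sum_{i\in J}\mathbb E\Big[\dot c_i\prod_{j\in J\setminus i}c_j\Big]\Big|\le Ce^{-m/(2M)} .$$

*Proof.* (a) The Christoffel–Darboux formula gives $z\varphi_m(z)=\kappa\sqrt{2m+1}\,h_{2m}(0)h_{2m+1}(z)$. Since $\sum_{j\le m}\gamma_j=(2m+1)\gamma_m$,

$$\mathbb E\varphi_m(z)^2=\mathbb E[z^2\varphi_m(z)^2]=\kappa^2(2m+1)\gamma_m\le C\sqrt{m+1}. \tag{6}$$

The variable $h_l(z_i)\dot z_i$ lies in the Gaussian chaos of order $l+1$, so different values of $l$ are orthogonal. Wick's formula gives

$$\mathbb E[h_l(z_i)\dot z_i\,h_l(z_j)\dot z_j]=\rho_{ij}^l\langle\partial\hat a_i,\partial\hat a_j\rangle+l\rho_{ij}^{l-1}\langle\partial\hat a_i,\hat a_j\rangle\langle\hat a_i,\partial\hat a_j\rangle .$$

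The first matrix has spectral norm at most $C$, since entrywise multiplication by a correlation matrix does not increase that norm. The second has zero diagonal. Off the diagonal $l|\rho_{ij}|^{l-1}\le M$, so its absolute row sums are at most $C$ by Cauchy–Schwarz. Summing over $l$ with (6), and bounding the radial part by Lemma 5.1, proves the bound on $\dot u$.

For stability, write $\langle A,\dot\xi\rangle=\sum_b(v_b\langle A_{\cdot b},\dot u\rangle+\dot v_b\langle A_{\cdot b},u\rangle)$. Only the angular part of $\dot v_b$ remains to be bounded. For a token index $i$, Lemma 5.1 and Cauchy–Schwarz give $\mathbb E[\dot z_i^2\langle y,u\rangle^2\mid z_i]\le C(1+z_i^2)\|y\|^2$. Now apply (6).

(b) For $i\ne j$, Gaussian integration by parts along $\partial\hat a_i$ gives

$$\mathbb E[h_l(z_i)\dot z_is_j]=\kappa\langle\partial\hat a_i,\hat a_j\rangle\,\mathbb E[h_l(z_i)\mid z_j=0]=\kappa\langle\partial\hat a_i,\hat a_j\rangle\rho_{ij}^lh_l(0).$$

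The angular terms thus contribute $\kappa^2\|a_i\|\|a_j\|\,\partial\rho_{ij}\sum_{l\le m}\gamma_l\rho_{ij}^{2l}$. The true derivative has the full series for $\arcsin'$ in place of this partial sum, and the radial terms agree. For $i=j$, the angular term has mean zero and the radial term is exact.

(c) The radial terms again agree. Fix $i\in J$ and put $F(z)=\mathbb E[\dot z_i\prod_{j\in J\setminus i}s_j\mid z_i=z]$. By Lemma 5.2, we must compare $\kappa F(0)$ with $\mathbb E[\varphi_mF]$.

The projection of $\hat a_i$ onto the span of the other vectors in $J$ has norm at most $r=(1-1/M)^{1/2}$. Conditioning a Wick product on a subspace projects each of its factors. So the conditional expectation of $h_l(z_i)\dot z_i$ given $(z_j)_{j\in J\setminus i}$ has $L^2$ norm at most $C\sqrt{l+1}\,r^l$. The Hermite coefficients of $F$ therefore satisfy $|\hat F_l|\le C\sqrt{l+1}\,r^l$.

By Cramér's bound $|h_l(z)|\le2e^{z^2/4}$, the Hermite series converges locally uniformly to the continuous function $F$. Since $|h_l(0)|\le1$,

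$$|\kappa F(0)-\mathbb E[\varphi_mF]|\le\sum_{l>2m}|\hat F_l|\le Cr^m\le Ce^{-m/(2M)}. \qquad\square$$

Write $U=uu^\top$ and $\dot U=\dot uu^\top+u\dot u^\top$, and define $V,\dot V$ likewise. After reordering indices, $\xi\otimes\xi=U\otimes V$. The next lemma shows that rows and tokens behave almost independently in this second moment.

**Lemma 5.4** (Decoupling). *For the tangents (2),*

$$\big\|\mathbb E[\dot U\otimes V+U\otimes\dot V]-\mathbb E\dot U\otimes\Sigma_v-\Sigma_u\otimes\mathbb E\dot V\big\|\le C(m+1)N^{1/4}.$$

*This remains true after adding $Au$ to $\dot u$ and $A'v$ to $\dot v$, for deterministic $A,A'$ of spectral norm at most $C$.*

*Proof.* Let $P$ project onto the span of all $x_b$ and $\dot x_b$, which has dimension at most $2T$. Let $\tilde g=(I-P)g+Pg'$ with an independent Gaussian $g'$. Let $\tilde u$ and $\dot{\tilde u}$ be the values of $u$ and $\dot u$ at $\tilde g$. They have the law of $(u,\dot u)$ and are independent of $(v,\dot v)$, which depends only on $Pg$. The expression to be bounded is therefore

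$$\mathbb E\big[(\dot U-\dot{\tilde U})\otimes V+(U-\tilde U)\otimes\dot V\big]. \tag{7}$$

Put $\eta_o=\|P\hat w_o\|$. Then $\sum_o(\eta_o^2+\|P\,\partial\hat w_o\|^2)\le C$. If $\eta_o\le1/2$, the common part $\langle(I-P)g,\hat w_o\rangle$ has density at most one. Given $Pg$ and $Pg'$, the two signs then differ with probability at most $\eta_o\|Pg-Pg'\|$. For the other rows, this probability is at most $2\eta_o$. Hence

$$\mathbb E\big[\|u-\tilde u\|^2\,\big|\,Pg\big]\le C\sqrt N(1+\|Pg\|).$$

For a token index $i$, the variable $z_i$ is independent of the part of $g$ orthogonal to $a_i$. So (6) gives $\mathbb E[\|\dot v\|^2(1+\|Pg\|)]\le C\sqrt{m+1}$, and thus

$$\mathbb E\big[\|\dot v\|^2\|u-\tilde u\|^2\big]\le C\sqrt{(m+1)N}.$$

Next apply the Gaussian Poincaré inequality in the variable $Pg$ to $\varphi_m(z_o)\dot z_o$. Its mean squared change from $g$ to $\tilde g$ is at most $C(\eta_o^2\,\mathbb E\varphi_m'^2+\|P\,\partial\hat w_o\|^2\,\mathbb E\varphi_m^2)$. Since $\mathbb E\varphi_m'^2\le2m\,\mathbb E\varphi_m^2$, adding the radial part gives

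$$\mathbb E\|\dot u-\dot{\tilde u}\|^2\le C\big(\sqrt N+(m+1)^{3/2}\big).$$

Finally, write $\dot uu^\top-\dot{\tilde u}\tilde u^\top=(\dot u-\dot{\tilde u})u^\top+\dot{\tilde u}(u-\tilde u)^\top$, and expand $U-\tilde U$ in the same way. Apply (4) to each resulting term of (7), for each pair of tokens. Take $\omega$ to be the difference times the token factor, and $\zeta$ to be the remaining vector $u$, $\tilde u$ or $\dot{\tilde u}$. Lemmas 5.1 and 5.3(a), with the estimates above, give the claim. Adding $Au$ and $A'v$ changes only the constants in these estimates. □

**Lemma 5.5** (Derivatives of the True Moments). *We have*

$$\big\|\partial\,\mathbb E\xi^{\otimes2}-\partial(\Sigma_u\otimes\Sigma_v)\big\|\le CN^{1/4}\log N,\qquad \|\partial\,\mathbb E\xi^{\otimes3}\|\le CN^{3/4}\log N,$$

*and $\|\partial\,\mathbb E\xi^{\otimes k}\|\le C^k\sqrt{k!}\,N^{(k+1)/4}$ for $k\ge4$.*

*Proof.* For the first two bounds, use the tangents (2) with $m=\lceil4M\log N\rceil$. The error in Lemma 5.3(c) is then at most $CN^{-2}$.

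*Second moment.* An entry with a repeated row or token factorizes exactly, because $c_i^2$ is deterministic. On the other entries, Lemma 5.3(c) lets us replace all true derivatives by Hermite tangents, at a total cost of at most $C/N$. Lemma 5.4 gives the bound.

*Third moment.* Fix the three token indices. Their product of codes is $\chi\pi$, where $\pi$ is a product of one or three distinct token codes and $\chi$ is $1$ or a squared token norm. Since $|\chi|+|\partial\chi|\le C$ and (5) bounds $\|\mathbb E[\pi u^{\otimes3}]\|$ by $CN^{3/4}$, it suffices to bound $\partial\,\mathbb E[\pi u^{\otimes3}]$.

Let $\dot\pi$ be the tangent of $\pi$ given by the product rule. On distinct row indices, the derivative agrees up to $CN^{-2}$ per entry with

$$\mathbb E\big[\dot\pi\,u^{\otimes3}+\pi(\dot u\otimes u\otimes u+u\otimes\dot u\otimes u+u\otimes u\otimes\dot u)\big].$$

Apply (5) with $\omega=\dot\pi$ and with $\omega=\pi\dot u$. In these two cases, $\|\mathbb E[\omega\otimes\omega]\|$ is at most $C\sqrt{m+1}$ and $C\sqrt{(m+1)N}$. The norm is therefore at most $CN^{3/4}\log N$.

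An entry with a repeated row has the form $\partial(\|w_o\|^2\,\mathbb E[\pi u_{o'}])$. By (4) and Lemma 5.3, the vector $\mathbb E[\pi u]$ and its derivative have norm at most $C\log N$. These entries contribute at most $C\sqrt N\log N$. There are $T^3\le C$ token triples.

*Higher moments.* Let $\operatorname{Sym}$ denote symmetrization. For any $B$-stable $\dot\xi$, we have $\|\mathbb E[\dot\xi\otimes\dot\xi]\|\le B^2\sqrt{nT}$. So (5) gives, for $k\ge2$,

$$\big\|k\operatorname{Sym}\mathbb E[\dot\xi\otimes\xi^{\otimes(k-1)}]\big\|\le BC^k\sqrt{k!}\,N^{k/4}. \tag{8}$$

Differentiating the norms in $\mathbb E\xi^{\otimes k}$ produces a term of this form with $B\le C$. By Lemma 5.2, the remaining part is

$$\frac\kappa2\sum_i\mathbb E\big[\dot z_i(\xi_+^{\otimes k}-\xi_-^{\otimes k})\mid z_i=0\big],$$

where $\xi_\pm$ has $s_i=\pm1$. By (5), each token index contributes at most $C(CkN)^{k/4}$. For a row index,

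$$\tfrac12(\xi_+^{\otimes k}-\xi_-^{\otimes k})=\sum_{l=1}^k\xi_+^{\otimes(l-1)}\otimes(\|w_i\|e_iv^\top)\otimes\xi_-^{\otimes(k-l)} .$$

For fixed $l$, the tensors belonging to different rows are orthogonal, because of the factor $e_i$. By (5) with $\omega=\dot z_iv$, each conditional expectation has norm at most $C(CkN)^{(k-1)/4}$. The rows together contribute at most $Ck\sqrt N(CkN)^{(k-1)/4}$. Using $k^k\le e^kk!$ completes the proof. □

## 6 Technical Proofs

### 6.1 Proof of Theorem 2.1

**Moment Expansion.** Let $f$ be 1-Lipschitz and put $\varsigma=\sigma/\sqrt N$. Let $Y'=Y-\xi(g_1)/N$ and $F(y)=\mathbb Ef(Y'+y)$. Each summand in (1) takes finitely many values, which are smooth in $(W,X)$ and have $C^1$ probabilities by Lemma 5.2. The product rule and exchangeability give

$$\partial\,\mathbb Ef(Y)-\mathbb E\langle\nabla f(Y),\dot Y\rangle=N\,\partial\,\mathbb EF(\xi/N)-\mathbb E\langle\nabla F(\xi/N),\dot\xi\rangle, \tag{9}$$

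where $F$ is held fixed on the right.

For fixed $y_0$, the Hermite generating function gives

$$\mathbb Ef(y_0+y+\varsigma Z)=\sum_{k\ge0}\frac{\langle F_k(y_0),y^{\otimes k}\rangle}{k!}$$

with symmetric tensors $F_k(y_0)$. By Parseval's identity and the Gaussian Poincaré inequality,

$$\sum_{k\ge1}\frac{\varsigma^{2k}\|F_k(y_0)\|^2}{k!}=\operatorname{Var}f(y_0+\varsigma Z)\le\varsigma^2 .$$

Averaging over the other summands shows that $F$ has an everywhere convergent Taylor series, whose tensors satisfy $\|F_k\|\le\sqrt{k!}\,\varsigma^{1-k}$. Define

$$D_k=\partial\,\mathbb E\xi^{\otimes k}-k\operatorname{Sym}\mathbb E[\dot\xi\otimes\xi^{\otimes(k-1)}].$$

This agrees with $D_1$ and $D_2$ above. Since $\xi$ is bounded and $\dot\xi$ is integrable, (9) equals

$$\sum_{k\ge1}\frac{N^{1-k}}{k!}\langle F_k,D_k\rangle, \tag{10}$$

and the $k$th term has absolute value at most $(\sigma\sqrt N)^{1-k}\|D_k\|/\sqrt{k!}$.

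**Sufficiency.** By Lemma 5.5 and (8), the term $k=3$ is at most $C(B+\log N)\sigma^{-2}N^{-1/4}$. For $k\ge4$, the term is at most $BC^k\sigma^{1-k}N^{(3-k)/4}$. These bounds form a geometric series with ratio $C/(\sigma N^{1/4})\le C\varepsilon\le1/2$. The terms with $k\ge3$ therefore sum to at most $CB\varepsilon$, which proves the upper bound.

**Necessity.** Linear functions $f$ give $\|D_1\|\le\beta$. View $D_2$ as a symmetric $nT\times nT$ matrix. Choose a symmetric $A$ with $\|A\|_{\rm op}\le1$ and $\langle A,D_2\rangle=\|D_2\|_*$. Put

$$f(y)=\tfrac12\chi(\|y\|^2/r^2)\langle y,Ay\rangle,$$

where $\chi$ is a fixed smooth cutoff equal to $1$ on $[0,1]$ and to $0$ on $[4,\infty)$. This function is $O(r)$-Lipschitz. Its Hessian has spectral norm $O(1)$ and equals $A$ on the ball of radius $r$.

We have $\mathbb E\|Y'\|^2\le\|\mathbb E\xi\|^2+(\mathbb E\|\xi\|^2+nT)/N\le C$. By Markov's inequality, some $r\le C$ makes $F_2=\mathbb E\nabla^2f(Y')$ satisfy $\|F_2-A\|_{\rm op}\le1/2$. Then $\langle F_2,D_2\rangle\ge\|D_2\|_*/2$, and (10) yields

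$$\|D_2\|_*\le CN(\beta+B\varepsilon). \tag{11}$$

It remains to pass to the Euclidean norm. For $m=0$, Lemma 5.3(b) bounds the absolute row sums of $R_u$ and $R_v$ by $C$. Hence (3) and Lemma 5.3(a) give $\|\partial(\Sigma_u\otimes\Sigma_v)\|_{\rm op}\le C$. By stability and Lemma 5.5, we can write $D_2=D'+D''$ with $\|D'\|_{\rm op}\le CB$ and $\|D''\|\le CN^{1/4}\log N$. Therefore

$$\|D_2\|^2\le CB\|D_2\|_*+\|D_2\|\|D''\|,\qquad\text{so}\qquad \|D_2\|^2\le CB\|D_2\|_*+\|D''\|^2 .$$

Since $\|D''\|^2/N\le C\varepsilon$, inequality (11) finishes the proof. □

### 6.2 Proof of Theorem 2.2

(a) Stability is Lemma 5.3(a). Define $R_u,R_v$ by (3), using the tangents of order $m$. Lemmas 5.4 and 5.5 give

$$\|D_2-R_u\otimes\Sigma_v-\Sigma_u\otimes R_v\|\le C(m+\log N)N^{1/4}. \tag{12}$$

The rows and columns of $\partial\Gamma$ have norm at most $C$. So Lemma 5.3(b) gives

$$\|D_1\|\le C\mu^{2m+2},\qquad\|R_u\|\le C\mu_0^{2m+2}\sqrt N,\qquad\|R_v\|\le C\mu_0^{2m+2}.$$

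Also $\|\Sigma_u\|\le C\sqrt N$ and $\|\Sigma_v\|\le C$. Theorem 2.1 now gives the bound. For $m=\lceil M\log N\rceil$, we have $\mu^{2m}\le(1-1/M)^{2m}\le N^{-2}$.

(b) We first bound the inverses. Writing $\Gamma^{\circ k}$ for entrywise powers,

$$\mathbb Ess^\top=\kappa^2\sum_{j\ge0}\frac{\gamma_j}{2j+1}\Gamma^{\circ(2j+1)},$$

and every term is positive semidefinite. For $k\ge3$, the off-diagonal absolute row sums of $\Gamma^{\circ k}$ are at most $C(1-1/M)^{k-2}$. This is at most $1/2$ for some odd $k\le C$, whose coefficient is at least $1/C$. Thus $\Sigma_u,\Sigma_v\succeq I/C$.

As noted in Section 6.1, $R_u$ and $R_v$ have spectral norm at most $C$. So do the correction matrices $\frac12R_u\Sigma_u^{-1}$ and $\frac12R_v\Sigma_v^{-1}$. The corrected tangents are therefore $C$-stable, and Lemma 5.4 applies to them. They satisfy $\mathbb E\dot U=\partial\Sigma_u$ and $\mathbb E\dot V=\partial\Sigma_v$ exactly, so $\|D_2\|\le CN^{1/4}\log N$ by Lemma 5.5.

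The final deterministic correction has norm at most $C$, as does $\mathbb E\xi$. It makes $D_1=0$, preserves stability, and changes $D_2$ by at most $C$. Apply Theorem 2.1.

(c) Let $\omega$ be the difference between the AngularQ tangent and the Hermite tangent with $m=0$. Since $(1-\rho^2)^{-1/2}-1\le C\rho^2$ for the cosines that occur,

$$\mathbb E\|\omega\|^2\le C\sum_{o,b}\langle\hat w_o,\hat x_b\rangle^4\le C.$$

The rule is thus $C$-stable. By (4), its $D_2$ differs by at most $C$ from the one in (12) with $m=0$. The factor $(1-\rho^2)^{-1/2}$ restores the full arcsine derivative in Lemma 5.3(b), so $D_1=0$. Apply Theorem 2.1. □

### 6.3 Proofs of Theorem 2.3 and Corollary 2.1

**One-Layer Bounds.** In a unit direction, stability gives $\mathbb E\|\dot Y\|^2\le B^2(1+nT/N)$. With $K=CB+\beta$, it follows that

$$\mathbb E\|\dot Y\|\le K,\qquad|\partial\,\mathbb Ef(Y)|\le K\operatorname{Lip}(f). \tag{13}$$

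These bounds and the bias scale linearly with the size of the direction.

**Value Functions.** Let $\mathcal V_l(y_1,\dots,y_l)$ be the expected loss when the first $l$ outputs are prescribed. It also depends on $W_{l+1},\dots,W_L$. Thus $\mathcal V_L=\ell$, $\mathcal V_0=\mathcal L_\sigma$, and $\mathcal V_{l-1}(y)=\mathbb E\mathcal V_l(y,Y_l)$, where layer $l$ has input $\Psi_l(y)$.

Each $\mathcal V_l$ is jointly $C^1$, with derivatives bounded uniformly in $y$ and locally uniformly in the weights. This follows by backward induction. Nearby weights are $2M$-regular for all $y$. The expectation is a Gaussian average of a finite sum over sign patterns, whose probabilities have bounded continuous derivatives by Lemma 5.2. These derivatives sum to zero, and the values of $\mathcal V_l$ on different patterns differ by a bounded amount.

Let $b_l$ be the Lipschitz constant of $\mathcal V_l$ in $y_l$. By (13), passing from $\mathcal V_l$ to $\mathcal V_{l-1}$ increases the Lipschitz constant in $y_k$ by at most $Kb_l\Lambda_{lk}$. Hence

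$$b_k\le\lambda_k+K\sum_{l>k}b_l\Lambda_{lk},\qquad\text{so}\qquad b^\top\le\lambda^\top(I-K\Lambda)^{-1}$$

entrywise.

**Telescoping.** Fix matrices $\dot W_l$ of spectral norm at most one. Propagate tangents forward, using the ordinary chain rule for $\dot X_l$ and the surrogate for $\dot Y_l$. The numbers $d_l=1+\mathbb E\|\dot X_l\|$ satisfy $d_l\le1+K\sum_k\Lambda_{lk}d_k$ by (13). Thus $d\le(I-K\Lambda)^{-1}\mathbf 1$. Define

$$I_l=\mathbb E\Big[\sum_{k\le l}\langle\nabla_{y_k}\mathcal V_l,\dot Y_k\rangle+\sum_{k>l}\langle\nabla_{W_k}\mathcal V_l,\dot W_k\rangle\Big],$$

with $\mathcal V_l$ evaluated at $(Y_1,\dots,Y_l)$. Then $I_0$ is the true directional derivative, and $I_L=\sum_l\langle\mathbb E\widehat\nabla_l,\dot W_l\rangle$.

Condition on the frames and jitters before layer $l$. This fixes $X_l$, $\dot X_l$ and the $b_l$-Lipschitz function $f=\mathcal V_l(Y_1,\dots,Y_{l-1},\cdot)$. Differentiate the identity $\mathcal V_{l-1}=\mathbb E\mathcal V_l$. All terms of $I_{l-1}-I_l$ cancel except

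$$\partial\,\mathbb Ef(Y_l)-\mathbb E\langle\nabla f(Y_l),\dot Y_l\rangle,$$

taken in the direction $(\dot W_l,\dot X_l)$. Therefore $|I_{l-1}-I_l|\le\beta b_ld_l$. Summing gives $|I_0-I_L|\le\beta\,b^\top d\le\beta\mathsf G$. Duality of the spectral and nuclear norms gives the first claim.

For the second claim, remove the jitters in the order $1,\dots,L$. When jitter $l$ is removed, the later layers still have value function $\mathcal V_l$. The loss changes by at most $b_l\sigma\sqrt{nT/N}\le C\sigma b_l$, and $\sum_lb_l\le\mathsf G$. This proves Theorem 2.3. □

**Proof of the Corollary.** At fixed depth, $\mathsf G$ is bounded by a polynomial in $K$. In the residual case, let $\delta_j$ be the largest entry of $(I-K\Lambda)^{-1}\mathbf 1$ in block $j$, and put $q=K\Lambda_0^2\ge1$. Treating the two stages in turn gives

$$\delta_j\le(1+q)\Big(1+\frac qH\sum_{i<j}\delta_i\Big),\qquad\text{so}\qquad\delta_j\le(1+q)e^{q(1+q)} .$$

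This bounds the row sums of the nonnegative matrix $(I-K\Lambda)^{-1}$. Since $\sum_k\lambda_k\le\Lambda_0^2$, we obtain $\mathsf G\le\exp(O(K^2\Lambda_0^4))$, independently of $H$.

By Theorem 2.2, the Hermite rule has $K=O((\log N)^{1/4})$, so $\mathsf G=N^{o(1)}$ in both cases. The other two rules have $K=O(1)$, and hence $\mathsf G=O(1)$. The bound on $|\mathcal L_\sigma-\mathcal L_0|$ follows by applying Theorem 2.3 to the covariance rule. □

### 6.4 Proof of Theorem 2.4

**Upper Bound.** In Theorem 2.2(a), choose the largest $m$ with $C(m+1)^{1/4}\le B$, and let $N\to\infty$. The limiting bias is at most $(C/\sigma)e^{-2(m+1)/M}$. This is at most $e^{-c_2B^4}$ for large $B$.

**Reduction to a Scalar Window.** Take $p=N$, $n=\lfloor N/2\rfloor$ and $T=2$. Let $W$ have orthonormal rows, and let $x_1$ be a unit vector orthogonal to them. Let $E$ be the orthogonal complement of all these vectors, with dimension $d=N-n-1$. For a unit vector $e\in E$ and $\rho\in[0,1/2]$, put

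$$x_2=\rho x_1+\sqrt{1-\rho^2}\,e,\qquad\dot x_1=e,\qquad\dot x_2=0,\qquad\dot W=0 .$$

These pairs are $2$-regular. Let $\beta_N$ be the worst bias among them for a given $B$-stable token-separable rule.

The second column of $\dot\xi$ is zero. The first is linear in $e$ and does not depend on $x_2$. Hence $n^{-1}\langle\dot\xi_{\cdot1},u\rangle=\langle J(g),e\rangle$ for an $E$-valued function $J$ that depends on neither $\rho$ nor $e$. Stability gives $\mathbb E\|\dot\xi_{\cdot1}\|^2\le B^2n$. Thus $\mathbb E\langle J,e\rangle^2\le B^2$ and $\mathbb E\|J\|^2\le B^2d$.

The true derivative of $\mathbb E[\xi_{o1}\xi_{o2}]$ is $\kappa^2$ for each $o$. The trace of the corresponding block of $D_2$ is at most $\|D_2\|_*$ in absolute value. So (11) gives

$$\big|\kappa^2-\mathbb E[\langle J,e\rangle\operatorname{sign}\langle g,x_2\rangle]\big|\le C\beta_N+o(1), \tag{14}$$

uniformly in $\rho$ and $e$.

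Let $z=\langle g,x_1\rangle$, and let $g_E$ be the projection of $g$ onto $E$. Average over a uniform unit vector $e\in E$. A coordinate $e_1$ of such a vector satisfies $\mathbb E[|e_1|\mathbf 1_{|e_1|>t}]=\mathbb E|e_1|\,(1-t^2)_+^{(d-1)/2}$. By symmetry,

$$\mathbb E_e[e\operatorname{sign}\langle g,x_2\rangle]=\frac{g_E}{\sqrt d\,\|g_E\|}\,k_d,\qquad k_d=\sqrt d\,\mathbb E|e_1|\Big(1-\frac{\rho^2z^2}{(1-\rho^2)\|g_E\|^2}\Big)_+^{(d-1)/2}.$$

We have $0\le k_d\le1$, $\sqrt d\,\mathbb E|e_1|\to\kappa$, and $\|g_E\|^2/d\to1$ in probability. So $k_d$ converges to $\kappa\exp(-\rho^2z^2/(2(1-\rho^2)))$ in $L^2$, uniformly in $\rho$.

Define $\varphi(z)=\mathbb E[\langle J,g_E\rangle/(\sqrt d\,\|g_E\|)\mid z]$. Its Hermite coefficients satisfy $\sum_l\hat\varphi_l^2\le B^2$. We also have the Gaussian integral

$$\mathbb E\big[h_l(z)e^{-\rho^2z^2/(2(1-\rho^2))}\big]=\sqrt{1-\rho^2}\,\rho^lh_l(0).$$

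With $y=\rho^2$, the average of (14) therefore becomes

$$\eta:=\max_{0\le y\le1/4}|\Theta(y)|\le C\beta_N+o(1),\qquad\Theta(y)=\frac{\kappa}{\sqrt{1-y}}-\sum_{j\ge0}\hat\varphi_{2j}h_{2j}(0)y^j . \tag{15}$$

**A Singularity That No Window Can Match.** The function $\Theta$ is analytic in the unit disc. By Cauchy–Schwarz, the series in (15) has modulus at most $B(1-|y|)^{-1/4}$, whereas the first term has a singularity of order $1/2$. Put $\delta=(4B)^{-4}$ and $r=1-\delta/2$. Then

$$\Theta(1-\delta)\ge(16\kappa-4)B^2\ge8B^2,\qquad\max_{|y|\le r}|\Theta(y)|\le24B^2 .$$

Let $\omega(y)$ be the harmonic measure of the slit $[0,1/4]$ in $\{|y|<r\}\setminus[0,1/4]$. The two-constants theorem (Ransford, 1995, Section 4.3) states that an analytic function bounded by $S$ in this domain and by $\eta$ on the slit has modulus at most $S(\eta/S)^{\omega(y)}$ at $y$.

On the circle $|y|=1/2$, the function $\omega$ is bounded below by an absolute constant $c'>0$, by comparison with the disc of radius $0.9$. The maximum principle on the annulus $1/2<|y|<r$ then gives

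$$\omega(1-\delta)\ge c'\,\frac{\log(r/(1-\delta))}{\log(2r)}\ge\frac{c'\delta}2 .$$

Taking $S=24B^2$, we obtain $1/3\le(\eta/S)^{c'\delta/2}$, and so $\eta\ge3^{-2/(c'\delta)}$. Since $1/\delta=256B^4$ and $B\ge1$, inequality (15) yields $\liminf_N\beta_N\ge e^{-c_1B^4}$. □
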